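# How large must the Wiener kernel error bound be to hold uniformly?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wiener kernel error bound for Gaussian Process regression multiplies the noise-induced standard deviation by a constant $\beta$. It holds at one input at a time, whereas certifying a safe region requires all inputs at once. We determine the smallest $\beta$ that achieves this on fixed designs of $D$ points in $\mathbb R^n$. If the norm bound is enlarged by a vanishing amount, then $\beta^2=2\ln\Gamma+O(\ln\ln D)$ is necessary and sufficient on every design, where $\Gamma$ is twice the information gain. Without the enlargement, the worst case is $\beta^2=2\lceil n/2\rceil\ln D+O(\ln\ln D)$, and the coefficient comes from the Upper Bound Theorem for polytopes. Both results hold for squared-exponential and Matérn kernels on domains of size polynomial in $D$.

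## I. INTRODUCTION

Safe Bayesian Optimization (BO) admits an action only if an upper confidence bound on an unknown constraint is nonpositive there [2]. For Gaussian Process (GP) surrogates, the classical confidence widths contain a multiplier that grows like the square root of the information gain [3] or of the sample size [4].

Molodchyk, Teutsch, and Faulwasser [1] split the GP variance into a noise-induced part and a remainder, and obtain a constant multiplier. Their theorem concerns a prescribed design and a prescribed test input. A safe region, however, is formed by testing all inputs against the same data. Teutsch et al. [5] point out this gap and give a uniform bound by gridding the domain. This leaves open how much of the improvement in [1] a uniform bound can retain.

We answer the question with lower and upper bounds whose leading constants agree.

- Theorem 1 is a lower bound for every kernel, design, and unknown function.
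- Theorem 2 matches it on every design for the common radial kernels, after a vanishing enlargement of the norm bound. The information gain in [3] is replaced by its logarithm. No density, separation, or fill-distance condition is imposed.
- Theorem 3 treats the unmodified form of [1]. Its worst-case multiplier is set by the complexity of Voronoi diagrams, and it increases only at every second dimension.

All designs are deterministic, as in [5]. We claim nothing about adaptively chosen inputs.

Section II recalls the regression model, and Section III defines the optimal multiplier. Section IV contains the results and proofs. Section V gives examples, and Section VI concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathcal H_k$ for the reproducing kernel Hilbert space of $k$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on the dimension $n$, the kernel, and the noise level.

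## II. PRELIMINARIES

### A. The Wiener Kernel Error Bound

Fix inputs $x_1,\dots,x_D$ in a compact set $\mathcal X\subset\mathbb R^n$, with repetitions allowed. We observe $y_j=f(x_j)+\sigma\xi_j$, where $\sigma>0$ and $\xi\sim\mathcal N(0,\mathbf I)$. Let $\mathbf K$ be the Gram matrix, and put
$$\mathbf k(x)=(k(x,x_j))_j,\qquad \mathbf A=(\mathbf K+\sigma^2\mathbf I)^{-1},\qquad \mathbf w(x)=\mathbf A\mathbf k(x).$$
The predictor is $\mu(x)=\mathbf w(x)^\top\mathbf y$, and its noise component is $Z(x)=\sigma\,\xi^\top\mathbf w(x)$. The GP variance is
$$\sigma_{\rm GP}^2(x)=\min_{v\in\mathbb R^D}\big\{k(x,x)-2v^\top\mathbf k(x)+v^\top\mathbf Kv+\sigma^2\|v\|^2\big\}.\tag{1}$$
It is the sum of the Wiener kernel variance $\sigma_{\rm WK}^2=\sigma^2\|\mathbf w\|^2$ and a remainder $\sigma_{\rm E}^2=\sigma_{\rm GP}^2-\sigma_{\rm WK}^2\ge0$. By [1, Lem. 3], see also [6],
$$|f(x)-\mathbb E\mu(x)|\le\|f\|_{\mathcal H_k}\,\sigma_{\rm E}(x).\tag{2}$$
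For $B\ge\|f\|_{\mathcal H_k}$ and each fixed $x$, [1, Thm. 1] states that
$$|f(x)-\mu(x)|\le B\sigma_{\rm E}(x)+\beta\sigma_{\rm WK}(x)\tag{3}$$
with probability at least $1-\delta$ when $\beta^2=2\ln(2/\delta)$.

With $\mathbf H=\mathbf K\mathbf A$, define
$$\Gamma=\ln\det(\mathbf I+\sigma^{-2}\mathbf K),\qquad d_1=\operatorname{tr}\mathbf H,\qquad d_2=\operatorname{tr}\mathbf H^2 .$$
Comparing eigenvalues gives $d_2\le d_1\le\min\{\Gamma,D\}$.

### B. Radial Kernels

**Assumption 1 (Gaussian scale mixture).** We have $k(x,x')=\psi(\|x-x'\|^2)$, where $\psi(r)=\int e^{-ur}\omega(du)$ for a probability measure $\omega$ on $(0,\infty)$. The function $a(h)=\omega([h^{-2},\infty))$ satisfies $a(1)>0$. For some $c_0\ge1$ and $\alpha\in(0,1]$,
$$a(\theta h)\le c_0\theta^\alpha a(h)\qquad\text{for all }\theta,h\in(0,1].\qquad\square$$

After rescaling inputs and outputs, this covers the following kernels, with any $\nu>0$. The asymptotics refer to $h\le1$.

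- *Squared-exponential:* $\psi(r)=e^{-r}$, and $\omega$ is the point mass at $1$.
- *Matérn:* $\psi(r)\propto r^{\nu/2}\mathsf K_\nu(\sqrt r)$, with the Bessel function $\mathsf K_\nu$. Here $\omega(du)\propto u^{-\nu-1}e^{-1/(4u)}du$, so $a(h)\asymp h^{2\nu}$.
- *Rational quadratic:* $\psi(r)=(1+r)^{-\nu}$. Here $\omega$ is a Gamma law, so $a(h)\asymp h^{2-2\nu}e^{-1/h^2}$.

Taking $h=r^{1/4}$ in $1-\psi(r)\le a(h)+r/h^2$ gives
$$1-\psi(r)\le Cr^{\alpha/4}\qquad(0\le r\le1).\tag{4}$$

For $h>0$, split $k=k_h^{\rm s}+k_h^{\rm r}$ into a smooth part ($u<h^{-2}$) and a rough part ($u\ge h^{-2}$). Both are positive semidefinite kernels. Moreover, $k_h^{\rm r}(x,x)=a(h)$ and
$$0\le k_h^{\rm r}(x,x')\le a(h)\,e^{-\|x-x'\|^2/h^2}.\tag{5}$$

Cauchy's estimates along complex lines give the following fact.

**(T)** If a holomorphic function is bounded by $M$ on a polydisc, its Taylor polynomial of total degree $\ell$ has error at most $M2^{-\ell}$ on the concentric polydisc with half the radii.

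Since $|k_h^{\rm s}(z,x')|\le e^{\|\operatorname{Im}z\|^2/h^2}$, on any cube of side $h$ the function $k_h^{\rm s}(\cdot,x')$ is within $e^n2^{-\ell}$ of a polynomial of degree $\ell$.

## III. PROBLEM STATEMENT: UNIFORM MULTIPLIERS

Let $\mathcal X\subset[0,R)^n$, where $R\ge1$ is a power of two. Thus $R$ measures the domain in lengthscales. Fix $\delta\in(0,1/2]$ and put
$$L=2+\ln(DR/\delta).$$

**Definition 1 (Optimal multiplier).** For a given design and $\varepsilon\ge0$, let $\beta_\varepsilon^\star$ be the infimum of all $\beta\ge0$ such that, for all $f\in\mathcal H_k$ and $B\ge\|f\|_{\mathcal H_k}$,
$$\mathbb P\big[\,|f-\mu|\le(B+\varepsilon)\sigma_{\rm E}+\beta\sigma_{\rm WK}\text{ on all of }\mathcal X\,\big]\ge1-\delta.\qquad\square$$

By (2) and the choice $f=0$, $B=0$, this requirement is equivalent to
$$\mathbb P\big[\,|Z|\le\varepsilon\sigma_{\rm E}+\beta\sigma_{\rm WK}\text{ on all of }\mathcal X\,\big]\ge1-\delta.$$
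The case $\varepsilon=0$ asks for a uniform version of (3) in which only $\beta$ changes.

**Table I.** Bounds on the noise component $|Z|$.

| Result | Width | $\beta^2$ | Uniform in $x$ |
|---|---|---|---|
| [1] | $\beta\sigma_{\rm WK}$ | $2\ln(2/\delta)$ | no |
| [3] | $\beta\sigma_{\rm GP}$ | $\Gamma+2\ln(1/\delta)$ | yes |
| [4] | $\beta\sigma_{\rm WK}$ | $D+2\sqrt{D\ln(1/\delta)}+2\ln(1/\delta)$ | yes |
| [5] | $\beta\sigma_{\rm WK}+\Delta$ | $2\ln(4G_\zeta/\delta)$ | yes |
| Theorem 2 | $\beta\sigma_{\rm WK}+\varepsilon\sigma_{\rm E}$ | $2\ln(\Gamma/\delta)+C\ln(L/\varepsilon)$ | yes |
| Theorem 3 | $\beta\sigma_{\rm WK}$ | $2\lceil n/2\rceil\ln D+2\ln(1/\delta)+C\ln L$ | yes |

**Remark 1 (Earlier uniform bounds).** The closest result is [5], which builds on the gridding argument of [7]. In Table I, $G_\zeta$ is the $\zeta$-covering number of $\mathcal X$. The additive term $\Delta$ contains a multiple of $D\zeta^p$ with $p\le1$. On a cube of side comparable to $R$, keeping $\Delta$ bounded therefore costs $\beta^2\ge2n\ln(DR)-O(1)$.

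Tube formulas [8] calibrate bands for a given linear smoother through geometric constants of $\mathbf w/\|\mathbf w\|$, which must be evaluated for the design at hand. Our task is to control this geometry on arbitrary designs.

The bound of [3] also covers adaptive sampling, for which lower bounds appear in [9], [10]. Ours use no adaptivity. $\square$

## IV. MAIN RESULTS

### A. A Lower Bound for Every Kernel

**Theorem 1 (Necessary growth).** Consider any kernel, any design, and any function $f$. Suppose that $B,\beta\ge0$ satisfy
$$\beta+B\sqrt{2d_1/d_2}\le\sqrt{2\ln d_2-10\ln\ln d_2}.$$
Then (3) fails at some design point with probability $1-o(1)$ as $d_2\to\infty$. The $o(1)$ term depends only on $d_2$. $\square$

*Proof.* Put $p_j=(\mathbf H^2)_{jj}$, so that $\sum_jp_j=d_2$. At the design points,
$$Z(x_j)=\sigma(\mathbf H\xi)_j,\qquad\sigma_{\rm WK}^2(x_j)=\sigma^2p_j,\qquad\sigma_{\rm GP}^2(x_j)=\sigma^2\mathbf H_{jj}.$$
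Discard the indices with $p_j=0$. Call $j$ good if $\mathbf H_{jj}\le2(d_1/d_2)p_j$. Since $\sum_j\mathbf H_{jj}=d_1$, the good indices have total $p$-weight at least $d_2/2$.

The correlations $\rho_{ij}$ of $Z(x_i)$ and $Z(x_j)$ satisfy
$$\sum_jp_j\rho_{ij}^2=(\mathbf H^4)_{ii}/(\mathbf H^2)_{ii}\le1.$$
Let $\lambda=\ln d_2$. For each $i$, the indices $j$ with $|\rho_{ij}|>1/\lambda$ thus have weight at most $\lambda^2$. Greedy selection gives at least $d_2/(2\lambda^2)$ good indices with pairwise $|\rho_{ij}|\le1/\lambda$.

For these indices set $Y_j=\pm Z(x_j)/\sigma_{\rm WK}(x_j)$, with the sign of $\mathbb E\mu(x_j)-f(x_j)$, or either sign if this vanishes. Then $|f(x_j)-\mu(x_j)|\ge Y_j\sigma_{\rm WK}(x_j)$. By Slepian's inequality [11], $\max_jY_j$ stochastically dominates
$$\sqrt{1-1/\lambda}\,\max_j\zeta_j+\zeta_0/\sqrt\lambda,$$
where the $\zeta$'s are independent standard Gaussians.

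The expected number of $\zeta_j$ above $\sqrt{2\lambda-6\ln\lambda}$ is at least an absolute constant times $\sqrt\lambda$. Hence, with probability $1-o(1)$, one of them exceeds this level and $\zeta_0\ge-\ln\lambda$. Since $6+2\sqrt2<10$, it follows that $\max_jY_j>\sqrt{2\lambda-10\ln\lambda}$ with probability $1-o(1)$.

At a good index, the right side of (3) is at most $(\beta+B\sqrt{2d_1/d_2})\,\sigma_{\rm WK}(x_j)$. This proves the claim. ∎

### B. A Matching Upper Bound on Every Design

We need two lemmas. The first combines Warren's bound [12] with Dudley's packing argument [13] and standard chaining. Its conclusion does not depend on the coefficients of the polynomials, so it survives multiplication by the ill-conditioned matrix $\mathbf A$.

**Lemma 1 (Polynomial families).** Consider $P$ polynomial maps $\mathbf p:\mathbb R^q\to\mathbb R^D$ of degree at most $\ell$, where $\ell\ge2$. With probability at least $1-\delta$, all of them satisfy $|\xi^\top\mathbf p(t)|\le\bar\beta\|\mathbf p(t)\|$ for all $t$, where
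$$\bar\beta^2=2\ln(P/\delta)+C_q\ln\big(\ell+\ln(P/\delta)\big).\qquad\square$$

*Proof.* Constants in this proof depend only on $q$. Warren's theorem states that $M\ge q$ real polynomials of degree at most $\ell$ in $q$ variables realize at most $(4e\ell M/q)^q$ sign vectors in $\{\pm1\}^M$.

For one map, take $J\ge2$ unit vectors $\mathbf p(t)/\|\mathbf p(t)\|$ with mutual distances above $\epsilon\in(0,1]$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\epsilon/\pi$. So some $M=q+\lceil2\pi\epsilon^{-1}\ln J\rceil$ hyperplanes avoid these vectors and separate all pairs. Warren's theorem gives $J\le(C\ell\epsilon^{-1}\ln J)^q$, whence $J\le(C\ell/\epsilon)^{2q}$.

Put $b=\ell+\ln(P/\delta)$. For $j\ge0$, the normalized nonzero values of all $P$ maps therefore have a $2^{-j}/b$-net $T_j$ with $|T_j|\le P(Cb^22^j)^{2q}$. Let $u_j^2=2\ln(2^{j+2}|T_j|/\delta)$. By a union bound, with probability at least $1-\delta$,
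$$|\xi^\top v|\le u_0\quad(v\in T_0),\qquad|\xi^\top(v-v^-)|\le2^{1-j}u_j/b\quad(v\in T_j,\ j\ge1),$$
where $v^-$ is a nearest point of $T_{j-1}$.

We have $u_0^2\le2\ln(P/\delta)+C\ln b$ and $u_j^2\le C(b+j)$. Summing the increments bounds the supremum by $u_0+C/\sqrt b$, whose square is at most $u_0^2+C$. ∎

The second lemma relates $\Gamma$ to an adaptive partition, in the spirit of Birman and Solomyak [14]. For a half-open dyadic cube $Q\subset[0,R)^n$ of side $h$, let $D_Q$ count the inputs in $Q$. Call $Q$ *heavy* if
$$a(h)D_Q\ge a(1).$$
For $h\ge1$, heavy means occupied. Let $N$ be the number of heavy cubes. Heavy cubes have side at least $(c_0D)^{-1/\alpha}$, so at most $CL$ side lengths occur, and $N\le CDL$.

**Lemma 2 (Heavy cubes and information gain).** Under Assumption 1:

a) There are $N'\ge N/(CL)$ disjoint heavy cubes such that, for every design with the same counts $D_Q$ in these cubes, the Gram matrix has $N'$ eigenvalues at least $c$.

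b) $cN/L\le d_2\le d_1\le\Gamma\le CNL^{n+1}$. $\square$

*Proof.* a) No side length above $1$ has more heavy cubes than side length $1$. Hence some $h\le1$ has at least $N/(CL)$ of them.

Fix $\theta$ with $c_0\theta^\alpha=1/2$. Let $k'$ be the part of the mixture with $h^{-2}\le u<(\theta h)^{-2}$. It has mass $a'\ge a(h)/2$, and its Gram matrix satisfies $\mathbf K'\preceq\mathbf K$. Within one cube, $k'\ge a'e^{-n/\theta^2}$. Everywhere, $k'(x,x')\le a'e^{-\|x-x'\|^2/h^2}$.

Group the heavy cubes of side $h$ by their lattice indices modulo a constant $M$, and keep the largest group. Let $v_Q\in\mathbb R^D$ be the indicator of the inputs in $Q$, divided by $D_Q$. For $M$ large enough, diagonal dominance gives
$$(v_Q^\top\mathbf K'v_{Q'})_{Q,Q'}\succeq ca'\mathbf I.$$
The $v_Q$ are orthogonal, and $\|v_Q\|^2=1/D_Q\le a(h)/a(1)$. So the Rayleigh quotient of $\mathbf K$ is at least $c$ on their span. Only the counts $D_Q$ were used.

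b) The first inequality follows from a). For the last, assign each input to the largest non-heavy cube containing it. These cubes are disjoint and have heavy parents, so there are at most $2^nN$ of them. Fischer's determinant inequality gives
$$\Gamma\le\sum_Q\ln\det(\mathbf I+\sigma^{-2}\mathbf K_Q),$$
where $\mathbf K_Q$ is the Gram matrix of the inputs in $Q$.

Split $\mathbf K_Q=\mathbf K_Q^{\rm s}+\mathbf K_Q^{\rm r}$ at the side length $h$ of $Q$. Then $\operatorname{tr}\mathbf K_Q^{\rm r}=a(h)D_Q<1$. By (T) with degree $CL$, the matrix $\mathbf K_Q^{\rm s}$ is within $1/D$ of a matrix of rank at most $CL^n$. Thus at most $CL^n$ of its eigenvalues exceed $1/D$, and none exceeds $D$. By concavity of $\ln\det$, each summand is at most
$$\ln\det(\mathbf I+\sigma^{-2}\mathbf K_Q^{\rm s})+\sigma^{-2}\operatorname{tr}\mathbf K_Q^{\rm r}\le CL^{n+1}.\qquad∎$$

**Theorem 2 (Optimal multiplier on every design).** Under Assumption 1, every design satisfies:

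a) $(\beta_\varepsilon^\star)^2\le2\ln(\Gamma/\delta)+C\ln(L/\varepsilon)$ for $0<\varepsilon\le1$;

b) $(\beta_\varepsilon^\star)^2\ge2\ln\Gamma-C\ln L$ for $0\le\varepsilon\le L^{-n-1}$.

In particular, for fixed $\delta$ and $\varepsilon=L^{-n-1}$,
$$(\beta_\varepsilon^\star)^2=2\ln\Gamma+O(\ln L).\qquad\square$$

*Proof.* a) Put $\Lambda=L/\varepsilon$. If $\Lambda$ is bounded, so are $D$ and $1/\delta$. The claim then follows from $|Z|\le\|\xi\|\sigma_{\rm WK}$ and $\Gamma\ge\ln(1+\sigma^{-2})$. We may thus assume that $\Lambda$ exceeds any given constant.

Applying (2) to $f=k(\cdot,x)$ gives $1\le\sigma_{\rm E}+\sqrt D\,\sigma_{\rm WK}/\sigma$. Hence
$$\sigma_{\rm GP}(x)\ge(1+D/\sigma^2)^{-1/2}\ge e^{-\Lambda}.\tag{6}$$

*Step 1: cells.* For $x\in\mathcal X$, let $g\le R$ be the largest power of two such that all heavy cubes of side $g$ are farther than $\Lambda g$ from $x$. It exists because small cubes are not heavy. The root cube is heavy, so $g<R$. Consequently, a heavy cube of side $2g$ lies within $2\Lambda g$ of $x$.

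Let $\theta$ be the largest power of two with $\theta^\alpha\le\Lambda^{-7}$. The *cell* of $x$ is the dyadic cube of side $h=\theta g$ containing $x$. At most $CL$ values of $h$ occur. By Lemma 2, the number of cells is
$$P\le N(C\Lambda/\theta)^n\le\Gamma\Lambda^C.$$

*Step 2: the rough part is small.* Let $\mathbf k_h^{\rm r}(x)=(k_h^{\rm r}(x,x_j))_j$. We claim that
$$\sigma\|\mathbf A\mathbf k_h^{\rm r}(x)\|\le\Lambda^{-3}\sigma_{\rm GP}(x).\tag{7}$$
This is trivial if $a(h)=0$, so assume $a(h)>0$.

By (5), the inputs in heavy cubes of side $g$ contribute at most $a(h)^2De^{-2\Lambda^2}$ to $\|\mathbf k_h^{\rm r}(x)\|^2$. Other inputs exist only if $g<1$, and each non-heavy cube of side $g$ holds fewer than $1/a(g)$ of them. Summing (5) over these cubes bounds their contribution by $Ca(h)^2/a(g)\le C\theta^\alpha a(h)$. Therefore
$$\|\mathbf k_h^{\rm r}(x)\|^2\le C\Lambda^{-7}a(h).$$

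In (1), the total contribution of $k_h^{\rm s}$ is nonnegative, and so is the quadratic term of $k_h^{\rm r}$. Dropping both gives
$$\sigma_{\rm GP}^2(x)\ge a(h)-\sigma^{-2}\|\mathbf k_h^{\rm r}(x)\|^2\ge a(h)/2.$$
Since $\|\mathbf A\|\le\sigma^{-2}$, the claim (7) follows.

*Step 3: three events.* On each cell, (T) gives a polynomial map $\mathbf p$ of degree at most $C\Lambda$ within $e^{-4\Lambda}$ of $\mathbf k-\mathbf k_h^{\rm r}$. By the Cauchy–Schwarz inequality for the kernel $k_h^{\rm r}$,
$$\|\mathbf k_h^{\rm r}(x)-\mathbf k_h^{\rm r}(x')\|^2\le2D\big(1-\psi(\|x-x'\|^2)\big).$$
By (4), there is thus a grid of at most $e^{C\Lambda}$ points such that the grid point $x'$ nearest to $x$ satisfies $\|\mathbf k_h^{\rm r}(x)-\mathbf k_h^{\rm r}(x')\|\le e^{-4\Lambda}$ for all $h$.

Each of the following events has probability at least $1-\delta/3$.

1. $|\xi^\top\mathbf A\mathbf p|\le\bar\beta\|\mathbf A\mathbf p\|$ everywhere, for all $P$ polynomials. By Lemma 1, we can take $\bar\beta^2\le2\ln(\Gamma/\delta)+C\ln\Lambda$. In particular, $\bar\beta\le\Lambda$.
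2. $|\xi^\top\mathbf A\mathbf k_h^{\rm r}(x')|\le\Lambda\|\mathbf A\mathbf k_h^{\rm r}(x')\|$ for all grid points $x'$ and all occurring $h$. This fails with probability at most $e^{C\Lambda-\Lambda^2/2}$.
3. $\|\xi\|\le e^\Lambda$, by Markov's inequality.

*Step 4: conclusion.* Write $\sigma\mathbf w(x)=v_1+v_2+v_3$, with $v_1=\sigma\mathbf A\mathbf p(x)$ and $v_2=\sigma\mathbf A\mathbf k_h^{\rm r}(x')$. By (6) and (7),
$$\|v_3\|\le e^{-2\Lambda}\sigma_{\rm GP},\qquad\|v_2\|\le2\Lambda^{-3}\sigma_{\rm GP},\qquad\|v_1\|\le\sigma_{\rm WK}+3\Lambda^{-3}\sigma_{\rm GP}.$$
On the three events, for all $x$,
$$|Z|\le\bar\beta\|v_1\|+\Lambda\|v_2\|+e^\Lambda\|v_3\|\le\bar\beta\sigma_{\rm WK}+\Lambda^{-1}\sigma_{\rm GP}.$$
Now use $\sigma_{\rm GP}\le\sigma_{\rm E}+\sigma_{\rm WK}$, $\Lambda^{-1}\le\varepsilon$, and $(\bar\beta+\Lambda^{-1})^2\le\bar\beta^2+3$.

b) Lemma 2 gives $d_2\ge\Gamma/(CL^{n+2})$ and $d_1/d_2\le CL^{n+2}$. If $d_2$ is bounded, then $\ln\Gamma\le C\ln L$ and the claim is trivial. Otherwise, Theorem 1 with $f=0$ and $B=\varepsilon$ yields
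$$\beta_\varepsilon^\star\ge\sqrt{2\ln d_2-10\ln\ln d_2}-CL^{-1/2}.$$
Squaring and using $\ln d_2\le L$ completes the proof. ∎

Part b) uses a small norm bound. In the worst case over designs, the same multiplier is needed for each individual function and each fixed $B$.

**Corollary 1 (Every function needs the multiplier).** Let Assumption 1 hold. Fix $\delta$, $f\in\mathcal H_k$, and $B>\|f\|_{\mathcal H_k}$. Let $\Gamma_D$ be the maximum of $\Gamma$ over designs of at most $D$ points in $\mathcal X$. The least $\beta$ for which, on each such design, (3) holds on all of $\mathcal X$ with probability at least $1-\delta$ is
$$\sqrt{2\ln(1+\Gamma_D)}+O(\sqrt{\ln L}).$$
The implied constant may also depend on $f$, $B$, and $\delta$. $\square$

*Proof.* For the upper bound, apply Theorem 2a) with $\varepsilon=\min\{1,B-\|f\|_{\mathcal H_k}\}$.

For the lower bound, apply Lemma 2a) to a maximizing design. Delete the inputs outside the $N'$ cubes, and move the inputs within each cube onto one of them. The new Gram matrix has rank $N'$, and all its nonzero eigenvalues are at least $c$. Hence it satisfies $d_1\le Cd_2$ and $d_2\ge cN'\ge\Gamma_D/(CL^{n+2})$. Apply Theorem 1. ∎

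### C. The Unmodified Bound

The term $\varepsilon\sigma_{\rm E}$ absorbs the noise far from the data, where $\sigma_{\rm WK}$ is very small. Without it, these inputs change the answer.

**Theorem 3 (Optimal multiplier for $\varepsilon=0$).** Let $k$ be squared-exponential or Matérn, and put $m=\lceil n/2\rceil$.

a) Every design satisfies $(\beta_0^\star)^2\le2m\ln D+2\ln(1/\delta)+C\ln L$.

b) There is a constant $C_1$ such that, if $\mathcal X$ contains a cube of side $D^{C_1}$, some design of $D$ points satisfies
$$\min_{x\in\mathcal X}\frac{Z(x)}{\sigma_{\rm WK}(x)}\le-\sqrt{2m\ln D-C\ln\ln D}$$
with probability tending to one as $D\to\infty$.

On such domains, with $\delta$ fixed and $R$ polynomial in $D$, the worst case over designs is therefore
$$(\beta_0^\star)^2=2\lceil n/2\rceil\ln D+O(\ln\ln D).\qquad\square$$

*Proof.* a) As before, we may assume that $L$ is large.

*Step 1: a sector inequality.* The function $\chi=-\psi'/\psi$ equals $1$ for the squared-exponential kernel. For the Matérn kernel, the Grosswald–Ismail formula [15] gives a density $\varphi_\nu\ge0$ with
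$$\chi(z)=\frac{\mathsf K_{\nu-1}(\sqrt z)}{2\sqrt z\,\mathsf K_\nu(\sqrt z)}=\int_0^\infty\frac{\varphi_\nu(t)\,dt}{z+t},\qquad|\arg z|<\pi.$$
In both cases $\chi$ maps the sector $\Sigma=\{|\arg z|<\pi/4\}$ into itself, and $\psi$ is holomorphic and zero-free there. For $z\in\Sigma$ and $z'\in\Sigma\cup\{0\}$, it follows that
$$\ln\left|\frac{\psi(z+z')}{\psi(z)}\right|=-\int_0^1\operatorname{Re}\big[z'\chi(z+\tau z')\big]\,d\tau\le0.\tag{8}$$

*Step 2: Voronoi coordinates.* By the Appendix, $[0,R]^n$ is a union of at most $CD^m$ simplices, each contained in the closed Voronoi cell of one input. Take one of them, with vertices $v_0,\dots,v_n$ and nearest input $x_*$.

Write $x=\sum_it_iv_i$ as a convex combination, and set $r=\|x-x_*\|^2$. Differences of squared distances are affine in $x$. Hence
$$\|x-x_j\|^2=r+\sum_ic_{ji}t_i,\qquad c_{ji}=\|v_i-x_j\|^2-\|v_i-x_*\|^2\in[0,nR^2].$$
Thus $\mathbf k(x)$ is a positive multiple of the vector $\mathbf G(r,t)$ with entries
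$$G_j(r,t)=\psi\Big(r+\sum_ic_{ji}t_i\Big)\Big/\psi(r).$$
One entry equals $1$, so $\|\mathbf G\|\ge1$. Regard $(r,t)$ as $n+2$ independent variables. By (8), each $G_j$ is holomorphic and bounded by $1$ on $\Sigma^{n+2}$.

*Step 3: polynomial charts.* We use geometric subdivision, as in Yomdin's analytic parametrizations [16]. Since $\ln\psi$ is convex and decreasing,
$$0\le\ln\psi(y)-\ln\psi(y+y')\le-\ln\psi(y')\qquad(y,y'\ge0).$$
By (4), for a suitable $\zeta=e^{-CL}$, adding $\zeta$ to every variable changes $\mathbf G$ by at most $e^{-5L}$ in norm.

The shifted variables lie in $[\zeta,nR^2+1]$. This range is covered by $CL$ intervals $[3s/4,5s/4]$, and the disc of radius $s/2$ about $s$ lies in $\Sigma$. Apply (T) on each product of these intervals, for each simplex.

We obtain $P\le CD^mL^{n+2}$ polynomial maps of degree at most $CL$. For every $x$, some value $\mathbf p$ of one of them satisfies $\|\mathbf G-\mathbf p\|\le2e^{-5L}\|\mathbf G\|$.

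*Step 4: conclusion.* The condition number of $\mathbf A$ is at most $1+D/\sigma^2$. Therefore $\|\mathbf A(\mathbf G-\mathbf p)\|\le e^{-3L}\|\mathbf A\mathbf G\|$. Apply Lemma 1, with $\delta/2$, to the maps $\mathbf A\mathbf p$, and intersect with the event $\|\xi\|\le e^L$. With probability at least $1-\delta$, for all $x$,
$$\frac{|Z(x)|}{\sigma_{\rm WK}(x)}=\frac{|\xi^\top\mathbf A\mathbf G|}{\|\mathbf A\mathbf G\|}\le\bar\beta(1+e^{-3L})+e^{-2L},$$
where $\bar\beta^2\le2\ln(D^m/\delta)+C\ln L$. This proves a).

b) We use the moment curve, a classical source of large Voronoi diagrams [18]. Let $\gamma(t)=(t,t^2,\dots,t^{2m-1})$, padded with a zero if $n$ is even. Put
$$\phi(t)=\|\gamma(t)\|^2=\sum_{i=1}^{2m-1}t^{2i}.$$

For an $m$-element set $S\subset\{1,\dots,D\}$, let $I_S$ be the remainder of $\phi$ on division by $\prod_{i\in S}(t-i)^2$. It has degree at most $2m-1$, so
$$I_S(t)=I_S(0)+2z_S^\top\gamma(t),\qquad\|z_S\|\le D^C.$$
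On the positive axis, $\phi^{(2m)}\ge(2m)!$. The Hermite remainder formula therefore gives $\phi(j)-I_S(j)\ge\prod_{i\in S}(j-i)^2$. Hence, for some $\rho_S\in[0,D^C]$,
$$\|\gamma(j)-z_S\|^2=\rho_S\quad(j\in S),\qquad\|\gamma(j)-z_S\|^2\ge\rho_S+1\quad(j\notin S).$$

Take the design $x_j=T\gamma(j)$ and the test inputs $Tz_S$. Both kernels satisfy $\chi(r)\ge c/\sqrt{1+r}$, because $\chi$ is nonincreasing and $\mathsf K_{\nu-1}/\mathsf K_\nu\to1$ at infinity. Choosing $T$ as a sufficiently large fixed power of $D$ thus ensures
$$\psi\big(T^2(\rho+1)\big)\le D^{-2}\psi(T^2\rho)$$
for $\rho=0$ and for every $\rho=\rho_S$. After a translation, all these points fit into a cube of side $D^{C_1}$.

It follows that $\|\mathbf K-\mathbf I\|\le1/D$, and that $\mathbf k(Tz_S)/\psi(T^2\rho_S)$ is within $1/D$ of the indicator vector of $S$. Uniformly in $S$,
$$\frac{Z(Tz_S)}{\sigma_{\rm WK}(Tz_S)}=\frac1{\sqrt m}\sum_{j\in S}\xi_j+O(\|\xi\|/D).$$

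The expected number of $\xi_j$ below $-\sqrt{2\ln D-2\ln\ln D}$ has order $\sqrt{\ln D}$. With probability tending to one, there are at least $m$ of them and $\|\xi\|\le2\sqrt D$. Choose $S$ among them. ∎

**Remark 2 (False safety certificates).** Suppose that $\beta^2\le(2m-\kappa)\ln D$ for a fixed $\kappa>0$. In part b), move the test inputs slightly off the design if necessary. By interpolation, choose $f\in\mathcal H_k$ negative at the design points and positive at the test inputs. Scale $f$ down until $|\mathbb E\mu|+\|f\|_{\mathcal H_k}\sigma_{\rm E}\le\sigma_{\rm WK}$ at these finitely many test inputs.

All evaluated actions then satisfy the constraint $f\le0$, and $B=\|f\|_{\mathcal H_k}$ is a correct norm bound. Nevertheless, the region $\{\mu+B\sigma_{\rm E}+\beta\sigma_{\rm WK}\le0\}$ contains an unsafe action with probability tending to one. The norm of this $f$ is extremely small. For $n\ge3$, Theorem 2 shows that any fixed positive excess $B-\|f\|_{\mathcal H_k}$ removes the factor $m$. $\square$

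**Remark 3 (Polynomial tails).** For the rational quadratic kernel, no enlargement is needed. Run Steps 1–3 of the proof of Theorem 2 with $\Lambda=L$. Each entry of the rough vector is at most $\max\{e^{-L^2},a(\theta)\}\le e^{-L^2}$, while $\|\mathbf k(x)\|\ge(1+nR^2)^{-\nu}\ge e^{-CL}$. After raising their degree by a constant factor, the polynomials approximate $\mathbf k(x)$ with relative error $e^{-5L}$. Step 4 of the proof of Theorem 3 then gives $(\beta_0^\star)^2\le2\ln(\Gamma/\delta)+C\ln L$ on every design. $\square$

## V. EXAMPLES

*The confidence level of [1].* The experiment in [1] uses $\delta=10^{-3}$, so $\beta\approx3.899$. Evaluate $J$ distinct actions $t$ times each. At these actions, the bias and $\sigma_{\rm E}$ are $O(1/t)$, while $\sigma_{\rm WK}\sim\sigma/\sqrt t$. The standardized errors converge to independent standard Gaussians. For any $f$ and $B$, the probability that (3) fails at one of these actions tends to $1-(1-p)^J$, with $p\approx9.66\cdot10^{-5}$. This exceeds $\delta$ from $J=11$ on.

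*A fixed cube.* For the Matérn kernel, there are at most $C\min\{h^{-n},Dh^{2\nu}\}$ heavy cubes of side $h\le1$. A regular grid attains this order when the two terms balance. Lemma 2 thus recovers the known exponent $\Gamma_D=D^{n/(2\nu+n)+o(1)}$, see [19]. By Corollary 1, the optimal multiplier satisfies
$$\beta^2=\Big(\frac{2n}{2\nu+n}+o(1)\Big)\ln D.$$
The gridding bound in Remark 1 needs at least $2n\ln D-O(1)$. For the squared-exponential kernel, $N$ is bounded and $\beta^2=O(\ln\ln D)$ suffices. By the argument of the preceding example, no constant does.

*A tight cluster.* Take the squared-exponential kernel in the plane, and let $u_1,\dots,u_D$ be equally spaced unit vectors. Set $x_j=D^{-2}u_j$, and let the domain be the disc of radius $D^5$. Then $\|\mathbf K-\mathbf 1\mathbf 1^\top\|\le4D^{-3}$ and $\Gamma=\ln D+O(1)$. At $x=D^5u_j$, the vector $\mathbf k(x)$ is proportional to $e_j+O(e^{-cD})$, where $e_j$ is the $j$th coordinate vector. Hence
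$$\mathbf w(x)\propto e_j-\frac{\mathbf 1}{D+\sigma^2}+O(1/D),$$
with errors in Euclidean norm. For fixed $\delta$ and $\varepsilon>0$, it follows that
$$(\beta_0^\star)^2\ge(2-o(1))\ln D,\qquad(\beta_\varepsilon^\star)^2=O(\ln\ln D).$$
The enlargement in Theorem 2 is therefore indispensable already for $n=2$. Even the multiplier of [3], whose square is $\ln D+O(1)$ here, is too small to make (3) uniform for all $f$ and $B$.

## VI. CONCLUSIONS

On fixed designs, the Wiener kernel error bound can be made uniform with a multiplier close to $\sqrt{2\ln\Gamma}$, and the leading constant cannot be lowered. This needs a vanishing enlargement of the norm bound. Without it, the worst-case multiplier on large domains is asymptotically $\sqrt{2\lceil n/2\rceil\ln D}$ for squared-exponential and Matérn kernels.

We have not computed the constants in the $\ln L$ terms, so the improvements over earlier bounds are asymptotic. When $\Gamma$ is only polylogarithmic in $D$, these terms are as large as the main term, and Theorem 2 does not identify the leading constant.

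## APPENDIX

### A. Covering the Domain by Voronoi Simplices

McMullen's Upper Bound Theorem [17] implies that a polytope in $\mathbb R^{n+1}$ with $F$ facets has at most $C_nF^{\lceil n/2\rceil}$ vertices. Its application to Voronoi diagrams is classical [18].

The nearest input to $x$ maximizes $2x^\top x_j-\|x_j\|^2$. For large $\tau_0$, consider the polytope
$$\big\{(x,\tau):x\in[0,R]^n,\ \max_j(2x^\top x_j-\|x_j\|^2+\eta_j)\le\tau\le\tau_0\big\}.$$
It has at most $D+2n+1$ facets and is simple for generic $\eta$. The barycentric subdivision of its boundary then has $(n+1)!$ maximal simplices per vertex.

Projecting those in the lower facets covers $[0,R]^n$ by at most $CD^{\lceil n/2\rceil}$ simplices. On each of them, one index attains the maximum throughout. Let $\eta\to0$ along a subsequence on which the number of simplices and their indices are constant and their vertices converge. The limiting simplices, possibly degenerate, cover the cube, and each lies in one closed Voronoi cell. ∎
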